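# Bayesian phase transition for the planar Ising model: Domain-wall bounds on the measurement exponent and the phase boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the bond energies of the square-lattice Ising model with coupling $J$ are measured with Gaussian noise at strength $\Gamma$, an enlarged replica symmetry fixes the Edwards–Anderson correlator on the line $\Gamma=J/2$. We prove that its consequences extend well off this line. At $J=J_c$ and $\Gamma$ slightly above $J_c/2$, the law $r^{-1/4}$ holds up to constants out to distance $(\Gamma-J_c/2)^{-16/11+\varepsilon}$, for any $\varepsilon>0$. The finite-size measurement exponent at the symmetric point, if it exists, obeys $\nu_M\ge16/11$, whereas the Harris–Chayes argument gives $\nu_M\ge1$. For $J$ just below $J_c$, the inference threshold satisfies $\Gamma_c(J)\ge J_c/2+(J_c-J)^{11/16+\varepsilon}$. Hence if the phase boundary ends at the symmetric point, as predicted, it does so vertically.

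## I. Introduction

How far from a line of enlarged symmetry do the consequences of that symmetry survive? Consider the square-lattice Ising model with coupling $J\le J_c$, and measure each bond energy $S_iS_j$ with an independent Gaussian error of variance $1/2\Gamma$ [1,2]. The information that the outcomes $M$ carry about distant spins is quantified by the Edwards–Anderson correlator

$$F(i,j)=\mathbb E\langle S_iS_j\rangle_M^2,\qquad r=|i-j|_\infty .$$

For definiteness, $F$ denotes the upper limit along growing boxes with plus boundary conditions. The threshold $\Gamma_c(J)$ is the supremum of the $\Gamma$ for which $F\to0$ as $r\to\infty$.

Wiese, Das and Nahum [3], and independently Patil et al. [4], found an enlarged replica symmetry at $\Gamma=J/2$ which gives $F=\langle S_iS_j\rangle$. They identify $(J_c,J_c/2)$ as the multicritical point of the inference problem. Two exponents govern its neighborhood. The thermal one is $\nu_T=1$. The measurement exponent is known from simulation, $1/\nu_M\approx0.39$ [2,3]. Since $\nu_M>\nu_T$ numerically, a scaling argument [5] predicts that the curve $\Gamma_c(J)$ has a vertical tangent at $J_c$ [2,3].

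General arguments do not establish this. Symmetry and monotonicity in $\Gamma$ give $\Gamma_c(J)\ge J/2$. The Harris–Chayes argument [6] (see Ref. [7] for an information-theoretic version) gives $\nu_M\ge2/d=1$, which does not separate $\nu_M$ from $\nu_T$.

We show that the spatial dimension in that bound can be replaced by the dimension $11/8$ of an Ising domain wall. Write

$$\tau=J_c-J,\qquad \delta=2\Gamma-J .$$

The first result concerns the critical temperature.

**Theorem 1.** *Let $J=J_c$, $|\delta|\le1/5$ and $0<\varepsilon<1$.*

*(a) If $\delta>0$, then for all $r\ge1$,*

$$c\,r^{-1/4}\le F(i,j)\le C_\varepsilon\min\big(r,\ \delta^{-16/11+\varepsilon}\big)^{-1/4}.$$

*(b) Let $u(L,\delta)$ be the Edwards–Anderson correlator between the boundaries of a square annulus of radii $L$ and $2L$, each boundary being tied into a single spin. For either sign of $\delta$,*

$$|u(L,\delta)-u(L,0)|\le C_\varepsilon|\delta|\,L^{11/16+\varepsilon}.$$

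By (b), a finite-size scaling form $u\simeq\hat u(L^{1/\nu_M}\delta)$ with nonconstant $\hat u$ requires $\nu_M\ge16/11$. By (a), the large-distance value of $F$ is at most $\delta^{4/11-o(1)}$.

The second result concerns the paramagnet, and uses no scaling hypothesis.

**Theorem 2.** *For each $\varepsilon>0$ there is $\tau_0>0$ such that, for $0<\tau<\tau_0$,*

$$\Gamma_c(J)\ge J_c/2+\tau^{11/16+\varepsilon}.$$

*Whenever $\Gamma$ is at most the right-hand side, $F$ decays at least as fast as a stretched exponential in $r$.*

Thus the phase boundary cannot reach the symmetric point with finite slope. We do not prove that it reaches that point, nor that $11/16$ is optimal.

### A. Overview of this work

On the symmetric line, the posterior coupling across a domain wall has mean zero. Off the line it acquires a bias $-\delta$. We show in Sec. III that a gauge transformation removes the effect of this bias on all small walls. What remains is proportional to the square root of the length of the long walls. Similar square roots occur in the droplet theory of temperature chaos [8] and in the decision-tree inequality of O'Donnell and Servedio [9].

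This comparison holds only up to a finite scale. In Sec. IV we pass to infinite distance with a finite-size criterion. It relies on the known relation between random-bond Ising models and localization [10], and adapts the fractional moment method [11] to the correlated couplings of the posterior. Sec. II fixes notation, and the Appendix supplies estimates for the unmeasured model.

## II. Measuring the Ising model in a finite region

### A. Setup

Throughout, $J_c/2\le J\le J_c$ and $\lambda=2\Gamma\le1$. Constants $c,C$ are independent of $J$, $\lambda$, the scale and the boundary conditions. Radii are rounded to integers.

We identify bonds with edges of the dual lattice, so that spins live on faces, and write $s_e=S_iS_j$. Edges with $s_e=-1$ are *walls*. Let $B_L(v)$ be the box induced by the dual vertices within sup-distance $L$ of $v$. Let $A(r,R)$ be the annulus induced by the vertices with $r\le|v|_\infty\le R$.

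On a finite edge set $\Lambda$, the *sources* of $s\in\{\pm1\}^\Lambda$ are the vertices meeting an odd number of walls. A *sector* $\alpha$ consists of all $s$ with given sources. The sourceless sector, denoted $0$, is a group, and the other sectors are its cosets.

A sector of a box or annulus is *admissible* if its sources lie at vertices of degree less than four. For a box this is a spin boundary condition, and sector $0$ is the plus condition. An admissible sector of an annulus is *untwisted* if each boundary carries an even number of sources. It is then a spin boundary condition with the relative sign of the two boundaries left free.

In sector $\alpha$ we draw $s$ with weight $e^{J\sum_e s_e}$ and observe

$$K_e=J+\lambda_es_e+\sqrt{\lambda_e}\,z_e ,$$

with independent standard Gaussians $z_e$. The original problem has $\lambda_e=\lambda$ and $K=J+\lambda M$, but we also allow *profiles* $0\le\lambda_e\le\lambda$. The posterior $\langle\cdot\rangle_\alpha$ has weight $e^{K\cdot s}$ and partition function $Z_\alpha(K)$. We write $\mathbb E_\alpha$ for the average over $s$ and $z$.

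We use three standard properties.

1. Given $s$ outside a region, $s$ inside follows the prior of some sector. Vertex-disjoint regions are conditionally independent.
2. By Jensen's inequality, $\mathbb E\langle O\rangle^2$ and $\mathbb E|\langle O\rangle|$ increase when bonds are revealed or any $\lambda_e$ is raised.
3. Gaussian integration by parts gives, with a semicolon denoting covariance,

$$\partial_{\lambda_e}\mathbb E\langle O\rangle^2=\mathbb E\langle O;s_e\rangle^2. \tag{1}$$

For a path $P$ of bonds joining two faces, put $s_P=\prod_{e\in P\cap\Lambda}s_e$. On an annulus $A$, take $O=s_P$ with $P$ running from the hole to the exterior. Within a sector, a change of $P$ multiplies $O$ by a fixed sign. Define

$$u_\alpha(A,\lambda)=\mathbb E_\alpha\langle O\rangle_\alpha^2 .$$

Suppose that a box contains vertex-disjoint annuli $A_1,\dots,A_k$, free of sources, each separating the two ends of $P$. Revealing all bonds outside these annuli gives

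$$\mathbb E\langle s_P\rangle^2\le\prod_{n=1}^k\max_\alpha u_\alpha(A_n,\lambda). \tag{2}$$

The maximum is over admissible sectors. If the box has no sources, untwisted sectors suffice.

### B. Enlarged symmetry

For $\alpha=0$ the following is the identity of Refs. [3,4]. We also need it with sources inserted.

**Lemma 1.** *Let $\lambda_e=J$ on a finite edge set $\Lambda$. For every sector $\alpha$ and path $P$,*

$$\mathbb E_0\Big[\Big(\frac{Z_\alpha(K)}{Z_0(K)}\langle s_P\rangle_\alpha\Big)^2\Big]=\mathbb E_0\,s_P .$$

*Proof.* Relative to independent centered Gaussians of variance $J$, the density of $K$ is

$$e^{\sum_eK_e}\,Z_0(K)\,e^{-J|\Lambda|}/Z_0(J).$$

The squared quantity is invariant under $K\mapsto Kg$ for sourceless $g$. Averaging over the $N$ such $g$ replaces $e^{\sum K_e}$ by $Z_0(K)/N$, and the factors $Z_0(K)$ cancel. The Gaussian integral leaves

$$\frac1{NZ_0(J)}\sum_{s,s'\in\alpha}s_Ps'_P\,e^{J\sum_es_es'_e}=\mathbb E_0\,s_P.\qquad\square$$

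### C. Estimates for the unmeasured model

Let $\theta(L)$ be the magnetization of a central spin of $B_L$ with plus boundary conditions. The Appendix derives the following from published results.

- **(E1)** At $J_c$, $\langle S_iS_j\rangle\asymp r^{-1/4}$, and $\mathbb E_0O\le C(r/R)^{1/8}$ on $A(r,R)$.
- **(E2)** For small $\tau>0$, $\theta(L)\le C\exp[-c\tau L/\ln(1/\tau)]$.
- **(E3)** The laws of $s$ on $B_L$ induced by any two admissible sectors of $B_{2L}$ agree up to a bounded factor.
- **(E4)** On $B_L$ or $A(10L,20L)$, with $L\ge2$, we have $Z_{\alpha'}(J)\le L^CZ_\alpha(J)$ whenever the source sets differ at two vertices.
- **(E5)** At $J_c$, in any untwisted sector, a path of walls crosses $A(r,R)$ with probability at most $C_\varepsilon(r/R)^{5/8-\varepsilon}$.
- **(E6)** For $\tau\ge0$, in any admissible sector of $B_L$, walls join the center to the boundary with probability at most $C_\varepsilon\min(L,1/\tau)^{-5/8+\varepsilon}$.

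## III. Leaving the symmetric line

### A. Reduction to long domain walls

On an annulus, call a connected component of walls *long* if it contains a source, or if it is sourceless and has $O=-1$. Let $\gamma(s)$ be the set of edges in long components.

**Lemma 2.** *In any sector, and for $\lambda\ge J$,*

$$0\le u_\alpha(A,\lambda)-u_\alpha(A,J^2/\lambda)\le4(\lambda-J)\sqrt{\mathbb E_\alpha|\gamma|/\lambda}.$$

*Proof.* The lower bound is monotonicity. For the upper bound, let $m(K)=\langle O\rangle_\alpha$ be the optimal estimator at strength $\lambda$. We apply the same function to

$$K'_e=\lambda+Js_e+\sqrt\lambda\,z_e ,$$

which is an affine function of a measurement of strength $J^2/\lambda$.

Fix $s$. Let $g$ equal $-1$ on the walls outside $\gamma$, and $+1$ elsewhere. Then $g$ is sourceless and $O(g)=1$, so $m(K'g)=m(K')$. Given $s$, both $K$ and $K'g$ are Gaussian with covariance $\lambda\mathbb 1$. Their means are:

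| | $s_e=+1$ | wall outside $\gamma$ | $e\in\gamma$ |
|---|---|---|---|
| $K$ | $J+\lambda$ | $J-\lambda$ | $J-\lambda$ |
| $K'g$ | $J+\lambda$ | $J-\lambda$ | $\lambda-J$ |

Their total variation distance is therefore at most $2(\lambda-J)\sqrt{|\gamma|/(2\pi\lambda)}$.

The score $1-(O-m)^2$ lies in $[-3,1]$. Evaluated on $K$, its mean is $u_\alpha(A,\lambda)$. Evaluated on $K'$, its mean is at most $u_\alpha(A,J^2/\lambda)$, since conditional expectation minimizes squared error. The two means differ by at most four times the average total variation distance. Jensen's inequality and $8/\sqrt{2\pi}<4$ finish the proof. $\square$

In an admissible sector, a long component touches the boundary or surrounds the hole. So if an edge at distance $n$ from the boundary lies in $\gamma$, its component extends to distance at least $n-1$ from it. If $A$ has outer radius $R$, there are $O(R)$ edges for each $n$. Summing (E6) gives

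$$\mathbb E_\alpha|\gamma|\le C_\varepsilon R^2\min(R,1/\tau)^{-5/8+\varepsilon},$$

and hence

$$u_\alpha(A,\lambda)-u_\alpha(A,J^2/\lambda)\le C_\varepsilon(\lambda-J)\,R\,\min(R,1/\tau)^{-5/16+\varepsilon}. \tag{3}$$

### B. The critical temperature

Set $J=J_c$. The interval $[J^2/\lambda,\lambda]$ contains $J$, and $u_\alpha$ is monotone on it. Thus Eq. (3) with $\alpha=0$ proves Theorem 1(b) for both signs of $\delta$.

For part (a) we must control boundary conditions that break the symmetry.

**Lemma 3.** *At $J=J_c$, every untwisted sector satisfies $u_\alpha(A(r,R),J_c)\le C(r/R)^{1/8}$.*

*Proof.* Reveal all wall components containing a source. Let $r'\ge r$ be the largest radius reached by those attached to the inner boundary. Let $R'\le R$ be the smallest radius reached by those attached to the outer boundary. Put $t=\max(r'/r,R/R')$. By (E5), $\mathbb P(t\ge y)\le Cy^{-1/2}$, so $\mathbb E\,t^{1/4}\le C$.

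The edges that do not touch the revealed components follow the sourceless prior, and all other edges are known. By Lemma 1, the conditional mean of $\langle O\rangle^2$ is the unmeasured correlation between hole and exterior on this remaining edge set.

The remaining set contains $A(r'+1,R'-1)$. Deleting an edge makes its coupling infinite, so Griffiths' inequality and (E1) bound the correlation by $C(t^2r/R)^{1/8}$. This bound is trivial if the smaller annulus is degenerate. Now average over $t$. $\square$

*Proof of Theorem 1(a).* The lower bound follows from monotonicity, Lemma 1 and (E1).

For the upper bound, let $R=\min(r/3,\delta^{-16/11+\varepsilon})$, which we may assume large. Then $\delta\le R^{-11/16-2\eta}$ for some $\eta=\eta(\varepsilon)>0$. Fix an integer $k\ge1/(8\eta)$.

Around each of $i$ and $j$, place $k$ nested annuli with radii $R^{(n-1)/k}+1$ and $R^{n/k}$, for $n=1,\dots,k$. By Lemma 3 and Eq. (3), each satisfies, in every untwisted sector,

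$$u_\alpha\le CR^{-1/(8k)}+C_\eta\,\delta R^{11/16+\eta}\le C'_\eta R^{-1/(8k)}.$$

Eq. (2), with these $2k$ annuli, gives $F\le C_\varepsilon R^{-1/4}$. $\square$

## IV. The phase boundary in the paramagnet

### A. Fermionic representation of the posterior

For directed edges $a,b$, set $U_{ab}=e^{i\varphi/2}$ if $b$ starts where $a$ ends and turns by $\varphi\in\{0,\pm\pi/2\}$. Otherwise set $U_{ab}=0$. Let $x$ be a diagonal matrix of real edge weights, vanishing off $\Lambda$. Define

$$G=U(1-xU)^{-1},\qquad D(x)=\sum_{\eta\subset\Lambda\ \text{sourceless}}x^\eta,\qquad x^\eta=\prod_{e\in\eta}x_e .$$

We use the Kac–Ward formula and the expansion of the inverse matrix (Ref. [12], Theorems 1.1 and 1.2; see also [13]):

$$\det(1-xU)=D(x)^2,\qquad D(x)\,G_{ab}=\sum_\eta\omega(\eta)\,x^\eta. \tag{4}$$

The last sum runs over $\eta\subset\Lambda$ avoiding $a$ and $b$, whose sources are the end of $a$ and the start of $b$ (none if these coincide). Always $|\omega|\le1$.

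For distinct underlying edges, $\omega$ is the half-angle winding phase of the path from $a$ to $b$ in a noncrossing resolution of $\eta$. Close this path by a fixed path $P$ joining a face next to $b$ to a face next to $a$. The other loops of $\eta$ cross $P$ an even number of times. Whitney's parity formula for the rotation number then shows that $\omega(\eta)$ is a constant phase times $(-1)^{|\eta\cap P|}$.

Now choose $x_e=e^{-2K_es_e}$ on $\Lambda$, and call the resulting matrix $G^\Lambda$. Then $x^\eta$ is the relative posterior weight of $s$ flipped on $\eta$. Let $\alpha'$ be the sector obtained by toggling the two sources above, and put $W_{ab}=Z_{\alpha'}(K)/Z_\alpha(K)$. Eq. (4) gives $|G^\Lambda_{ab}|\le W_{ab}$ and, for distinct edges,

$$|G^\Lambda_{ab}|\le\tfrac14\sum_PW_{ab}\,|\langle s_P\rangle_{\alpha'}|. \tag{5}$$

The four terms correspond to the choices of end faces. They arise from writing $\mathbf 1_{a\notin\eta}=\frac12[1+(-1)^{|\eta\cap\{a\}|}]$, and likewise for $b$.

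The density of $K$ in sector $\alpha$ is $Z_\alpha(K)/Z_\alpha(J)$ times a measure independent of $\alpha$. Hence, for any function $h\ge0$,

$$\mathbb E_\alpha[W_{ab}\,h(K)]=\frac{Z_{\alpha'}(J)}{Z_\alpha(J)}\,\mathbb E_{\alpha'}h(K). \tag{6}$$

Call a nonnegative variable *tame* if its mean is at most $L^C$, uniformly in sector and profile. By Eq. (6) and (E4), $W_{ab}$ and $|G^\Lambda_{ab}|$ are tame for the boxes and annuli of size $O(L)$ used below. So is $x_e$, because $\mathbb E\,x_e\le e^{2J}$.

Finally, we have the resolvent identity

$$G(x')-G(x)=G(x)\,(x'-x)\,G(x'). \tag{7}$$

If $B\subset\Lambda$ is a box, $a$ ends in $B$, and $b$ starts outside $B$, it yields

$$|G^\Lambda_{ab}|\le\sum_{g\ \text{leaving}\ B}|G^B_{ag}|\,x_g\,|G^\Lambda_{gb}|. \tag{8}$$

### B. A finite-size criterion

Let $L\ge10$. Let $X_L(v)$ be the maximum of $|G^{B_L(v)}_{ab}|$ over $a$ ending at $v$ and $b$ leaving $B_L(v)$. With $p=1/21$, define

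$$f_\lambda(L)=\sup\ \mathbb E_\alpha X_L(0)^p,\qquad u_\lambda(L)=\max_\alpha u_\alpha\big(A(10L,20L),\lambda\big).$$

The supremum is over admissible sectors of $B_{2L}$ and all profiles bounded by $\lambda$. The maximum is over all admissible sectors, including twisted ones.

First we show that a sufficiently small $f$ becomes smaller at the next scale.

**Lemma 4.** $f_\lambda(10L)\le L^{C_0}f_\lambda(L)^{3/2}$ *for an absolute constant $C_0$.*

*Proof.* Apply Eq. (8) in $B_{10L}$ three times: with $B_L(0)$, then $B_{5L}(0)$, then $B_L(v)$, where $v$ is the end of the edge leaving $B_{5L}(0)$. This bounds $X_{10L}(0)$ by a sum of at most $L^C$ terms

$$X_L(0)\,X_L(v)\,V_1\cdots V_5,$$

with each $V_n$ tame. By Hölder's inequality, the $p$th moment of such a term is at most

$$L^C\big[\mathbb E\,(X_L(0)X_L(v))^{1/16}\big]^{16/21}.$$

The boxes $B_{2L}(0)$ and $B_{2L}(v)$ are disjoint. Given $s$ outside them, the two factors are independent, and each satisfies

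$$\mathbb EX^{1/16}\le(\mathbb EX^p)^{63/64}(\mathbb EX)^{1/64}\le L^Cf_\lambda(L)^{63/64}.$$

Since $2\cdot\frac{63}{64}\cdot\frac{16}{21}=\frac32$ and $y\mapsto y^p$ is subadditive, the claim follows. $\square$

Fermion correlations also decay in an ordered phase, so decay at a single strength cannot exclude order. This is why $f_\lambda$ includes all weaker profiles: we can then switch measurements off continuously.

**Lemma 5.** $u_\lambda(L)\le L^C\big[f_\lambda(L)^{1/2}+\theta(L)\big]$.

*Proof.* Work in $A=A(10L,20L)$, with any profile bounded by $\lambda$. Let $e$ lie in the band $A'=A(13L,17L)$. Choose the path $P$ defining $O$ to be straight and on the side of $A$ opposite to $e$.

Let $x'$ be $x$ with its signs reversed on $P$. Then $\langle O\rangle=O(s)D(x')/D(x)$. From Eq. (4), $\partial_{x_e}\ln D=-\frac12\sum_aG_{aa}$, where $a$ runs over the two orientations of $e$. Eq. (7) therefore gives

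$$\partial_{x_e}\frac{D(x')}{D(x)}=\sum_a\sum_{b\in P}G^A_{ab}\,x_b\,\frac{D(x')G(x')_{ba}}{D(x)},$$

with both orientations of $b$ included. By continuity this holds even when $D(x')=0$. By Eq. (4), the last fraction has modulus at most $W_{ba}$. Since $\langle O;s_e\rangle=\partial_{K_e}\langle O\rangle$,

$$|\langle O;s_e\rangle|\le2x_e\sum_{a,b}|G^A_{ab}|\,x_bW_{ba}.$$

Apply Eq. (8) with the box $B_L(v)$ centered at the end of $a$. We obtain at most $L^C$ terms, each bounded by $X_L(v)$ times five tame factors. The covariance has modulus at most one, and $B_{2L}(v)\subset A$. Cauchy–Schwarz and Hölder thus give

$$\mathbb E\langle O;s_e\rangle^2\le\mathbb E|\langle O;s_e\rangle|^{p/2}\le L^Cf_\lambda(L)^{1/2}.$$

By Eq. (1), lowering every $\lambda_e$ in $A'$ to zero changes $\mathbb E\langle O\rangle^2$ by at most $L^Cf_\lambda(L)^{1/2}$.

Having done so, reveal all bonds outside $A'$. What remains is at most $\max_\alpha|\mathbb E_\alpha O|$ on the unmeasured annulus $A'$. A sector is a ferromagnet with some couplings reversed, so $|\mathbb E_\alpha O|\le\mathbb E_0O$ by the Griffiths–Ginibre comparison. The latter is the probability of a Fortuin–Kasteleyn (FK) crossing of $A'$. A union bound over the sites of its middle ring bounds it by $CL\theta(L)$. $\square$

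Conversely, a few annuli that transmit little information make $f$ small.

**Lemma 6.** *Let $R=10\cdot3^kL$. With $C$ independent of $k$,*

$$f_\lambda(R)\le R^C\prod_{n=0}^{k-1}u_\lambda(3^nL)^{p/2}.$$

*Proof.* Condition on $s$ outside $B_R$. For each pair $a,b$ in the definition of $X_R(0)$, Eqs. (5), (6) and (E4) give

$$\mathbb E|G^{B_R}_{ab}|\le R^C\max_P\big(\mathbb E_{\alpha'}\langle s_P\rangle_{\alpha'}^2\big)^{1/2}.$$

The sources of $\alpha'$ lie at the center or on the boundary. The annuli $A(10\cdot3^nL,20\cdot3^nL)$, for $n<k$, are disjoint and separate the ends of $P$. Apply Eq. (2), sum over $a,b$, and use $\mathbb EX^p\le(\mathbb EX)^p$. $\square$

The enlarged symmetry supplies the starting estimate.

**Lemma 7.** $f_J(L)\le L^C\theta(L/2)^{p/2}$.

*Proof.* By (E3) it suffices to treat sector $0$ of $B_{2L}$. Let $a$ end at the center, and let $h$ enter or leave $B_L$.

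By Eq. (6) and monotonicity, the mean of each term in the bound (5) for $G^{B_{2L}}_{ah}$ is largest at the constant profile $J$. There, Cauchy–Schwarz and Lemma 1 give

$$\mathbb E_0|G^{B_{2L}}_{ah}|\le\max_P(\mathbb E_0s_P)^{1/2}\le\theta(L/2)^{1/2}.$$

The last step is Griffiths' inequality. For $b$ leaving $B_L$, Eq. (7) reads

$$G^{B_L}_{ab}=G^{B_{2L}}_{ab}-\sum_{h\ \text{entering}\ B_L}G^{B_{2L}}_{ah}\,x_h\,G^{B_L}_{hb}.$$

The last two factors have tame moduli. Take $p$th moments and use Hölder's inequality, noting that $3p<1$. $\square$

### C. Proof of Theorem 2

By monotonicity we may assume $\varepsilon<1/4$ and take $\lambda=J_c+2\tau^{11/16+\varepsilon}$. Then $\lambda-J\le3\tau^{11/16+\varepsilon}$. Put $L=\lceil\tau^{-1-\varepsilon/4}\rceil$.

For each fixed $n$, Lemmas 5 and 7 together with (E2) show that $u_J(3^nL)$ vanishes faster than any power of $\tau$. Eq. (3), with $\varepsilon/4$ in place of $\varepsilon$, then gives

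$$u_\lambda(3^nL)\le u_J(3^nL)+C_{n,\varepsilon}\,\tau^{11/16+\varepsilon}\,\tau^{-1-\varepsilon/4}\,\tau^{5/16-\varepsilon/4}\le C'_{n,\varepsilon}\,\tau^{\varepsilon/2}.$$

By Lemma 6, with $R=10\cdot3^kL$,

$$f_\lambda(R)\le C_{k,\varepsilon}R^C\tau^{kp\varepsilon/4}.$$

For fixed $k$ and small $\tau$ we have $10^4\le R\le\tau^{-2}$. Define $H(\ell)=\ell^{4C_0}f_\lambda(\ell)$. Choosing first $k$ large and then $\tau_0$ small ensures $H(R)\le e^{-1}$.

For $\ell\ge10^4$, Lemma 4 gives $H(10\ell)\le H(\ell)^{3/2}$. Hence, with $R_n=10^nR$,

$$f_\lambda(R_n)\le\exp[-(3/2)^n]\qquad(n\ge0).$$

If $r>21R_n$, then Eq. (2) and Lemma 5 yield

$$F(i,j)\le u_\lambda(R_n)\le R_n^C\Big(\exp\big[-\tfrac12(3/2)^n\big]+\theta(R_n)\Big).$$

Taking the largest allowed $n$ and using (E2) gives stretched-exponential decay. $\square$

## V. Outlook

We have bounded the effect of changing the measurement strength in terms of the geometry of unmeasured Ising domain walls. Several questions remain.

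*The endpoint.* Our bounds limit how fast inference can improve with $\Gamma$. They do not show that it succeeds for every $\Gamma>J_c/2$ at $J_c$.

*The exponent.* Lemma 2 compares two Gaussian laws as if the estimator knew where the long walls were. Using its uncertainty about their position might narrow the gap between $11/16$ and the numerical value $0.39$.

*Gauge theory.* The proof of Lemma 2 does not use planarity. For the measured gauge theory of Ref. [3], long flux lines should play the role of long walls.

## Appendix: Estimates for the unmeasured model

### 1. Crossing estimates: (E1), (E2) and (E4)

At $J_c$, FK crossing probabilities of rectangles of fixed shape stay away from $0$ and $1$, uniformly in scale and boundary conditions [14]. The two-point law in (E1) is classical [15]. With the crossing bounds it gives the one-arm probability $\asymp R^{-1/8}$ [14]. The annulus estimate follows by the usual quasi-multiplicativity.

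Theorem 1.2 of Ref. [16] gives, for any fixed shape and tolerance, a scale at most $C\tau^{-1}\ln(1/\tau)$ at which a rectangle has a dual crossing with probability within that tolerance of one, even under wired boundary conditions. The standard Peierls argument on blocks of this size gives (E2).

For (E4), Kramers–Wannier duality makes $Z_\alpha(J)$ proportional to the correlation $\langle\mu_\alpha\rangle$ of dual spins at the sources. The dual model has free boundary conditions and coupling at least $J_c$. If the source sets differ at $v,w$, Griffiths' inequality gives

$$\langle\mu_\alpha\rangle\ge\langle\mu_{\alpha'}\rangle\langle\mu_v\mu_w\rangle .$$

A chain of $O(\ln L)$ rectangle crossings joins $v$ to $w$, so $\langle\mu_v\mu_w\rangle\ge L^{-C}$ by the FKG inequality.

### 2. Boundary conditions: (E3)

Consider an annulus whose radii have ratio at least $3/2$, with outer boundary spins $\zeta$ and inner boundary spins $\zeta'$. We claim that its partition function has the form $a(\zeta)a'(\zeta')$, up to uniformly bounded factors. For annuli of bounded size this is immediate.

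Up to normalization, the partition function is the wired FK probability that no open path joins boundary spins of opposite sign. Split the annulus into two concentric halves. Let $a(\zeta)$ be the corresponding probability in the outer half, with its inner side free. Define $a'(\zeta')$ similarly. These events are decreasing, so comparison of boundary conditions gives the upper bound $aa'$.

For the lower bound, both halves contain dual circuits around the hole with probability at least $c$, for every $J\le J_c$ [14]. Condition on the two circuits nearest the middle. The regions between these circuits and the boundaries are independent, and are free along the circuits. By monotonicity in the domain, the required events have conditional probabilities at least $a$ and $a'$. This gives the lower bound $c\,aa'$.

The factorization proves (E3). Applied on both sides, it also shows that all untwisted sectors of $A(r,R)$ induce comparable laws on $A(2r,R/2)$.

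### 3. Domain walls: (E5) and (E6)

We use two results at $J_c$.

- In the plane, the probability that $A(r,R)$ is crossed both by a nearest-neighbor path of plus spins and by one of minus spins is $(r/R)^{5/8+o(1)}$ as $R/r\to\infty$ (Ref. [17]; Ref. [18], Theorems 1.1 and 1.3).
- In a growing box with plus boundary conditions, with probability tending to one, every macroscopic wall loop is close in rescaled uniform distance to a loop bordered by a nearest-neighbor plus path. It is also close to one bordered by a minus path (Ref. [19], Theorem 6 and Remark 7).

Let $\pi(r,R)$ be the largest crossing probability in (E5), and fix $t$ large. By the factorization above, $\pi(r,tr)$ is at most $C$ times the probability that walls cross $A(2r,tr/2)$ in the plus box $B_{tr}$.

There each wall component is traced by a single loop. Such a crossing therefore forces both spin paths across $A(3r,tr/3)$, except with probability $o(1)$ as $r\to\infty$. Using (E3) to compare with the plane,

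$$\limsup_{r\to\infty}\pi(r,tr)\le t^{-5/8+o(1)}\qquad(t\to\infty).$$

By the Markov property these bounds multiply over disjoint nested annuli. This proves (E5).

For (E6) we may assume that $\tau$ is small. After conditioning outside a smaller box and adjusting $\varepsilon$, it suffices to treat $L\le\tau^{-1+\varepsilon}$. By (E3), it then suffices to bound the probability that walls reach radius $L/2$ in the plus box. At $J_c$ this follows from (E5).

Let $\rho$ be the density of the plus measure at $J$ relative to that at $J_c$, and let $\psi(J)=\ln Z_0(J)$. For fixed $n$, convexity gives

$$\ln\mathbb E_{J_c}\rho^n=\psi(J_c-n\tau)-n\psi(J_c-\tau)+(n-1)\psi(J_c)\le n\tau\big[\psi'(J_c)-\psi'(J_c-n\tau)\big].$$

Let $\mathcal E(J)$ be the mean of $s_e$ in the plane. In the plus box at $J_c$, a bond at distance $d$ from the boundary has mean at most $\mathcal E(J_c)+C/(d+1)$, by Ref. [20] and Griffiths' inequality. At $J_c-n\tau$ its mean is at least $\mathcal E(J_c-n\tau)$. Onsager's solution [15] gives $\mathcal E(J_c)-\mathcal E(J_c-n\tau)\le C_n\tau\ln(1/\tau)$. Thus

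$$\ln\mathbb E_{J_c}\rho^n\le C_n\big[\tau L\ln L+\tau^2L^2\ln(1/\tau)\big]\le C_{n,\varepsilon}.$$

Hölder's inequality now gives $\mathbb P_J(\mathcal A)\le C_{n,\varepsilon}\mathbb P_{J_c}(\mathcal A)^{1-1/n}$ for every event $\mathcal A$ in the box. Taking $n$ large proves (E6).
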